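# What Is Identifiable About Selection Structure Under Arbitrary Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A dependence in observational data may come from direct causation, latent confounding, or selection. Zheng et al. (2024) separated the three in sequential data under a list of structural conditions. We study what can be learned about selection when all of those conditions are removed. For discrete variables with unbounded alphabets and selection probabilities bounded away from zero, the answer is governed by one graphical operation, which absorbs causal mechanisms into the selection. Applying it exhaustively yields an identifiable family of variable sets, and these are exactly the sets that an equivalent structure can attribute to selection. The result allows any acyclic graph, any pattern of latent confounders, and selection variables with any number of observed parents. It needs no parametric form and no causal order. Among structures in which nothing remains to be absorbed, one generic distribution determines the whole selection structure. We also give a necessary and sufficient condition for selection to be detectable, and show that deciding it is NP-hard.

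## 1. Introduction

Data are often filtered before they are recorded. Hospitals admit patients on the basis of symptoms, and archives keep the compositions that met some standard. A filter creates dependence among the variables it inspects, and an analyst may read that dependence as a causal effect or as a hidden common cause. It is therefore important to know which features of the filter are determined by the data.

Conditional independence gives a partial answer. The FCI algorithm recovers the ancestral information it carries (Spirtes et al., 1995; Zhang, 2008), and Chen & Mooij (2026) study causal identification from the resulting graphs. Zheng et al. (2024) identify selection pairs, direct relations and confounded pairs in sequential data. Their conditions exclude, for example, selection on consecutive variables and variables lying in two confounded pairs. The conditions also restrict the competing explanations, so it remains open which conclusions survive against an unrestricted competitor. Other approaches use parametric or additive-noise models (Kaltenpoth & Vreeken, 2023; Dai et al., 2025; Qiu et al., 2026) or several environments (Nanavati et al., 2026).

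Both confounding and selection impose equality constraints beyond conditional independence. For confounding alone, they form the nested Markov model (Tian & Pearl, 2002; Evans, 2018; Richardson et al., 2023). For selection alone, Lauritzen (1999), Evans & Didelez (2015) and Armen & Evans (2018) give examples and reductions. For the two together, Carey et al. (2025) characterize equivalence under interventions and give sufficient rules for equivalence under passive observation.

We prove matching positive and negative results for the selection structure, under the assumptions of Section 2.

- Certain mechanisms can be absorbed into the selection without changing the equality constraints (Theorem 1).
- The selection structure left after exhaustive absorption is identifiable. It consists exactly of the sets on which some equivalent structure selects (Theorem 2). In sequential data, every selection set that ends in an unabsorbed variable is shared by all equivalent explanations (Corollary 1).
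- Among fully absorbed structures, one generic distribution identifies the selection structure, and often the unselected population as well (Theorem 3).
- Selection is undetectable exactly when, after absorption, it acts only on absorbed variables and in a decomposable pattern (Theorem 4).

These results apply even when the structure entails no conditional independence at all (Section 4).

## 2. Preliminaries

**Structures.** Let $V$ index finitely many observed variables. A *structure* $\mathcal S=(G,\Sigma)$ has two parts. The acyclic mixed graph $G$ has an edge $u\to v$ for each direct relation, and an edge $u\leftrightarrow v$ when $u$ and $v$ share a latent confounder. Confounders have no parents and at least two children (Evans, 2016). The family $\Sigma$ of *selection sets* consists of $\emptyset$ and all subsets of the parent sets of the selection variables. As in Zheng et al. (2024), selection variables have only observed parents.

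A *source* is a vertex with no parent and no bidirected edge. A structure is *sequential* if its directed edges follow a given order of $V$.

**Latent models.** All variables are countably valued. A *base law* is a product distribution $\mu=\prod_v\mu_v$, whose support is the state space. We write $E_A$ for integration over $x_A$ against $\mu$, and $\|\cdot\|$ for the supremum norm. Let $L_\Sigma$ be the space of sums of bounded functions $h_A(x_A)$, $A\in\Sigma$.

A parameter $\theta$ consists of a base law, independent laws for the confounders, a function $h\in L_\Sigma$, and bounded functions $a_v$ of $x_v$ and of its observed and latent parents. The mechanism of $v$ has density $k_v=e^{a_v}/E_ve^{a_v}$. For $R\subseteq V$, let $Q[R]$ be the average of $\prod_{v\in R}k_v$ over the confounders. The population law is $\mu Q[V]$, and the selected data have law

$$p\propto\mu\,Q[V]\,e^{h}.\tag{1}$$

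We use the $\ell^1$ metric on laws on $\mathbb N$ and the supremum metric on $a_v$ and $h$. The parameter space is then complete. A set of parameters is *residual* if it contains a countable intersection of dense open sets.

**Graph notation.** A set is *connected* if it is nonempty and connected by bidirected edges within it. The *districts* of $R$ are its connected components. The *support* of $C$ is $U(C)=C\cup\mathrm{pa}(C)$. Its *head* $H(C)$ consists of the vertices of $C$ with no child in $C$.

A *deletion* removes from $R$ a vertex in the head of one of its districts. A set is *reachable* if it arises from $V$ by deletions.

**Definition 1 (Gap).** Put

$$\mathcal P(R)=\{B: H(C)\subseteq B\subseteq U(C)\text{ for some connected }C\subseteq R\},$$

$$\mathcal K(R)=\{B: B\subseteq U(D)\text{ for some district }D\text{ of }R\}.$$

A *gap* of $R$ is a member of $\mathcal K(R)\setminus\mathcal P(R)$. For an inclusion-maximal gap $B\neq\emptyset$, let $m(B)=\{w\notin B:B\cup\{w\}\in\mathcal K(R)\}$.

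The members of $\mathcal P(V)$ are the parameterizing sets of Evans (2018). Gaps index constraints. In $1\to3\leftarrow2$, the gap $B=\{1,2\}$ expresses the independence that appears once $m(B)=\{3\}$ is summed out. The empty set is a gap of every nonempty $R$.

**Definition 2 (System).** A *system* is a family of functions $Q[R]$ with bounded logarithms, indexed by reachable sets, such that $Q[\emptyset]=1$ and:

1. $Q[R]=\prod_DQ[D]$ over the districts $D$ of $R$, and $Q[D]$ depends only on $x_{U(D)}$;
2. $E_wQ[D]=Q[D\setminus w]$ for each such $D$ and each $w\in H(D)$.

Every latent model gives a system (Tian & Pearl, 2002). Systems describe the nested Markov model, which keeps the equality constraints of confounding and drops its Bell-type inequalities. Let $M_c(\mathcal S,\mu)$ be the set of laws (1) in which $Q$ is a system, $h\in L_\Sigma$, and $\|h\|$ and all $\|\log Q[R]\|$ are at most $c$.

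**Definition 3 (Equivalence).** Structures $\mathcal S$ and $\mathcal S'$ are *equivalent* if for every $\varepsilon>0$ there is $\delta>0$ such that, for every base law $\mu$,

$$M_\delta(\mathcal S,\mu)\subseteq M_\varepsilon(\mathcal S',\mu)\quad\text{and}\quad M_\delta(\mathcal S',\mu)\subseteq M_\varepsilon(\mathcal S,\mu).$$

A feature is *identifiable* if equivalent structures share it.

Equivalent structures thus produce the same weakly dependent laws. For a fixed finitely supported $\mu$, all sufficiently weak laws are realized by actual latent confounders (Lemma 2). Equivalent structures therefore have the same polynomial equality constraints on every finite alphabet. Theorem 3 treats dependence of any strength.

## 3. Identifiability of Selection Structure

### 3.1. What Selection Can Absorb

Suppose that $v$ is unconfounded and that one selection variable inspects all its parents. Selection can then supply any normalizing constant for the mechanism of $v$. That mechanism becomes an arbitrary factor, which could equally come from selection. The next definition extends this observation to confounded variables.

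**Definition 4 (Absorbable Set).** A set $F\subseteq V$ is *absorbable* if:

(i) every gap of $F$ belongs to $\Sigma$;

(ii) whenever $R\supseteq F$ is reachable and $D\not\subseteq F$ is a district of $R$, no gap of $D$ contains $H(D)\setminus F$.

Condition (ii) holds automatically when $F$ is a union of districts of $V$.

For $v\notin F$, let $\hat v$ be the union of $\{v\}$ and the districts of $F$ joined to $v$ by a bidirected edge. Form $G^F$ from $G$ as follows:

- give each $v\notin F$ the parents $U(\hat v)\setminus\{v\}$;
- join $u,v\notin F$ by a bidirected edge when $\hat u\cup\hat v$ is connected;
- remove the bidirected edges between $F$ and its complement.

Form $G^\circ$ from $G^F$ by removing all edges with an arrowhead in $F$. *Absorbing* $F$ replaces $(G,\Sigma)$ by $(G^\circ,\Sigma\cup\mathcal K(F))$.

**Theorem 1.** *Absorbing an absorbable set yields an acyclic structure equivalent to the original one. It preserves $\mathcal P(V)\cup\Sigma$.*

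**Proof (Intuition and Sketch).** Condition (ii) lets the mechanisms of $F$ vary independently of the others. Condition (i) says that selection supplies every interaction those mechanisms lack. An inverse function argument completes the proof (Appendix B.1).

A structure is *reduced* if all its absorbable sets consist of sources and $\{v\}\in\Sigma$ for every source $v$. Each absorption that changes the structure adds a source or a selection set. Repeated absorption therefore ends in a reduced structure $(G^*,\Sigma^*)$. We call its sources $F^*$ the *absorbed variables*.

### 3.2. Identifiability With Arbitrary Latent Confounders

**Theorem 2.** *For every structure, $\Sigma^*$ and $F^*$ do not depend on the order of absorptions. The objects $\Sigma^*$, $F^*$ and $\mathcal P(V)\cup\Sigma$ are identifiable. Consequently:*

1. *a set is a selection set of some equivalent structure if and only if it belongs to $\Sigma^*$;*
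2. *a variable is a source of some equivalent structure if and only if it belongs to $F^*$.*

**Corollary 1 (Sequential Data).** *Let $(G,\Sigma)$ and $(G',\Sigma')$ be equivalent and sequential for the same order. If the last variable of $A$ is not absorbed, then $A\in\Sigma$ if and only if $A\in\Sigma'$, and both hold exactly when $A\in\Sigma^*$.*

**Proof (Intuition and Sketch).** If a competitor selects on $A$, its model is stable under reweighting one value of $x_A$. The true model must then be stable as well, so the competitor's unknown graph drops out of the problem.

It remains to find all reweightings that keep a generic population law in the model of $G$. A gap outside $\Sigma$ imposes more equations than selection has free parameters. This forces the reweighting of a district to be independent of one variable. Every gap containing that variable then becomes binding, and the argument repeats. The variables left at the end form an absorbable set. The complete proofs are in Appendices A and B.2.

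**Discussion on Assumptions.** Boundedness of $h$ is the usual overlap condition. Unbounded alphabets are what make the setting nonparametric. On a fixed finite alphabet, what can be recovered also depends on the alphabet sizes (Evans & Didelez, 2015).

**Implications.** A set outside $\Sigma^*$ can never be attributed to selection. A set in $\Sigma^*$ that ends in an unabsorbed variable must be attributed to selection by every equivalent sequential structure. All ambiguity is confined to sets that end in absorbed variables.

### 3.3. Identifiability From a Single Distribution

We now turn to latent models with dependence of any strength. Starting from $R=V$, repeatedly choose a maximal gap $B\notin\Sigma$ of $R$ and replace $R$ by $R\setminus m(B)$. This set is reachable by Lemma 1. Call a variable *exposed* if some sequence of choices removes it.

**Theorem 3.** *Each structure has a residual set of parameters, called generic, with the following property. Suppose generic parameters of $(G,\Sigma)$ and $(G',\Sigma')$ give the same selected distribution.*

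1. *Then $\Sigma'\subseteq\Sigma^*$, and every source of $G'$ lies in $F^*$.*
2. *If both structures are reduced, then $\Sigma=\Sigma'$ and they have the same sources.*
3. *Suppose both are reduced, and either (a) $G=G'$, or (b) both are sequential for the same order and every non-source of $G$ is exposed. Then the two population laws agree conditionally on the sources.*

*In a reduced structure without confounders, every non-source is exposed.*

**Proof (Intuition and Sketch).** If another model fits a generic parameter, it fits a whole neighborhood of that parameter. The reweighting argument above then applies. For part 3(b), each gap outside $\Sigma$ has a unique balancing weight, which both explanations must use. See Appendix B.3.

**Discussion on Assumptions.** Genericity takes the place of faithfulness. Topological genericity is also used for ordinary faithfulness by Boeken et al. (2024).

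**Implications.** Under 3(b), selection bias can be removed, conditionally on the sources, without external data and without knowing the graph or the selection sets.

### 3.4. Detecting Selection

Selection is *detectable* if the structure is not equivalent to any structure with $\Sigma=\{\emptyset\}$. A family closed under subsets is *decomposable* if its vertices can be ordered so that, for each vertex $v$, the members with last vertex $v$ have a greatest element. These are the clique families of chordal graphs.

**Theorem 4.** *Selection is undetectable if and only if every member of $\Sigma^*$ is contained in $F^*$ and $\Sigma^*$ is decomposable. Deciding detectability from $G$ and the parent sets of the selection variables is NP-hard, even when $G$ has no directed edges.*

**Proof (Intuition and Sketch).** Starting without selection, absorption can build only decomposable families on sources. For hardness, we encode satisfying assignments as gaps that no selection set covers. See Appendix B.4.

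**Implications.** The hardness arises from combining selection with confounding. Without confounders, the reduced structure is computed by a greedy rule: absorb $v$ whenever $\mathrm{pa}(v)\in\Sigma$.

## 4. Examples

**Detectable but not localizable.** Take the chain $1\to2\to3\to4$ with selection on $\{1,4\}$. The variables are absorbed one after another, and $\Sigma^*$ is a four-cycle. Selection is detectable because this cycle is not chordal. It could equally act on $\{3,4\}$, with edges $1\to2\to3$ and $1\to4$.

**Identifiable without conditional independence.** Take $1\to3\leftrightarrow4\leftarrow2$ with selection on $\{1,3\}$ and on $\{2,4\}$. No conditional independence is entailed. The structure is reduced, so Corollary 1 identifies both selection pairs, although each coincides with a direct edge. The maximal gaps $\{1,2,3\}$ and $\{1,2,4\}$ expose $4$ and $3$. Theorem 3 therefore also recovers the population law of $(X_3,X_4)$ given $(X_1,X_2)$.

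**Constraints that disappear together.** Keep this graph, but select on $\{1,2,3\}$ and on $\{1,2,4\}$. Neither $\{3\}$ nor $\{4\}$ is absorbable, yet $V$ is, and no constraint remains. For each $(x_1,x_2)$, the two selections rescale the rows and columns of the table of $(X_3,X_4)$. Such rescaling can match any positive margins (Sinkhorn, 1967).

## 5. Conclusion

Under overlap and with unbounded discrete alphabets, absorption determines exactly which sets can be attributed to selection and exactly when selection is detectable. No restriction on the causal graph or the confounding pattern is needed.

We have not classified the causal graphs within an equivalence class, and we do not know whether exposure can be dropped from Theorem 3. For structures that are not reduced, the single-distribution result is one-sided. Continuous variables, deterministic selection, selection on latent variables, and finite-sample procedures are left open.

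## A. Supporting Lemmas

Fix a topological order of $G$. We use four elementary facts.

- **(C1)** If $H(C)\subseteq B\subseteq U(C)$, then $B$ and $C$ have the same last vertex. In particular, $\{v\}\in\mathcal P(R)$ exactly when $v\in R$.
- **(C2)** A union of districts of a reachable set is reachable.
- **(C3)** The function $Q[V]$ determines its system through finitely many integrations, products and quotients. Indeed, $Q[R_{\le v}]$ is a margin of $Q[R]$, and $Q[D]=\prod_{v\in D}Q[R_{\le v}]/Q[R_{<v}]$ for each district $D$ of $R$ (Tian & Pearl, 2002).
- **(C4)** If one law has the form (1) for both $\mu$ and $\mu'$, then each $\log(\mu'_v/\mu_v)$ is bounded. Multiplying $Q'[R]$ by $\prod_{v\in R}\mu'_v/\mu_v$ converts a system for $\mu'$ into one for $\mu$.

The Hoeffding projections $\pi_B=E_{V\setminus B}\prod_{b\in B}(1-E_b)$ sum to the identity. For $B\ne\emptyset$, call a bounded function $f$ *$B$-free* if $\prod_{b\in B}(1-E_b)f=0$. Equivalently, all its mixed differences in the full set of variables $B$ vanish, so the notion does not depend on $\mu$. A function that omits a variable of $B$ is $B$-free. A bounded function lies in $L_\Sigma$ exactly when it is $B$-free for every $B\notin\Sigma$.

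A positive function $f$ is *$B$-balanceable* if $E_{V\setminus B}(fe^\rho)\equiv1$ for some $B$-free $\rho$.

### A.1. The Constraint Attached to a Gap

Let $R_B$ be the union of those districts of $R$ whose supports contain $B$.

**Lemma 1.** *Let $R$ be reachable and $\emptyset\ne B\notin\mathcal P(R)$. One can delete vertices outside $B$, each in the head of the current $R_B$, until $R_B$ is empty. Let $m$ be the deleted set. For any system, $\log Q[R\setminus m]$ is $B$-free, and*

$$\omega:=\frac{Q[R]}{Q[R\setminus m]}=\frac{Q[R_B]}{Q[R_B\setminus m]}\quad\text{satisfies}\quad E_m\omega=1.$$

*Hence $Q[R]$ is $B$-balanceable. If $B$ is a maximal gap, then $m=m(B)=U(R_B)\setminus B$, so $\omega$ depends only on $x_{B\cup m}$.*

*Proof.* Suppose that at some stage $R_B\ne\emptyset$ and $H(R_B)\subseteq B$. The last vertex of $R_B$ then lies in the support of every district of $R_B$. It has no child in $R_B$, so it belongs to each of those districts. Thus $R_B$ is connected and $B\in\mathcal P(R)$, a contradiction.

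The process therefore ends with no support containing $B$. This makes $\log Q[R\setminus m]$ $B$-free.

The $i$th deletion, of $w_i$ from a district $D_i$, contributes the factor $Q[D_i]/Q[D_i\setminus w_i]$ to $\omega$. This factor integrates to one over $x_{w_i}$. Later factors do not involve $x_{w_i}$, because $R_B$ only shrinks and $w_i$ had no child in it. Hence $E_m\omega=1$.

Clearly $m\subseteq U(R_B)\setminus B$. Let $B$ be a maximal gap and $w\in U(R_B)\setminus B$. By maximality, some connected $C\subseteq R$ has $H(C)\subseteq B\cup\{w\}\subseteq U(C)$. The process must delete a vertex of $C$. The first such vertex lies in $H(C)\setminus B$, so it is $w$. ∎

### A.2. Coordinates

For connected $C$, let $\Lambda(C)$ be the space of bounded functions of $x_{U(C)}$ annihilated by $E_w$ for every $w\in H(C)$. Given a family $g=(g_C)$ with $g_C\in\Lambda(C)$, put

$$Q_g[R]=\sum_{A\subseteq R}\ \prod_{C\text{ district of }A}g_C .\tag{2}$$

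Parts 2 and 3 of the next lemma are versions of results of Evans (2018). We prove them in the form needed here, with constants that do not depend on the alphabets.

**Lemma 2.**

1. *If the functions $Q_g[R]$ are positive with bounded logarithms, they form a system. Every latent model has this form.*
2. *Any sufficiently small components $(f_B)_{B\in\mathcal P(V)}$, with $\pi_Bf_B=f_B$, equal $(\pi_BQ_g[V])_B$ for some $g$ with $\|g\|=O(\max_B\|f_B\|)$. Two systems sufficiently close to $1$ that share these components are equal. All constants depend only on $|V|$.*
3. *Fix a base law with finite supports of size at least two. For large enough finite latent alphabets, the polynomial map from normalized real-valued mechanisms and latent laws to $g$ is onto. Small $g$ are attained by genuine latent models.*

*Proof.* (1) Formula (2) factorizes over districts. If $w\in H(D)$, then $E_w$ annihilates the terms of $Q_g[D]$ with $w\in A$, and the other terms do not involve $x_w$. For a latent model, let $g_C$ be the latent average of $\prod_{v\in C}(k_v-1)$. Expanding $\prod_v(1+(k_v-1))$ gives (2), since different districts of $A$ share no confounder.

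(2) The derivative of $g\mapsto Q_g[V]$ at zero is $\sum_Cg_C$. Assign each $f_B$ to one $C$ with $H(C)\subseteq B\subseteq U(C)$. This is a bounded right inverse for the derivative of the component map. The remainder has Lipschitz constant $O(\varepsilon)$ on the $\varepsilon$-ball, so the contraction principle gives existence.

For uniqueness, let $Q$ and $Q'$ be within $\varepsilon$ of $1$, and put $\eta=\|Q[V]-Q'[V]\|$. By (C3), all corresponding functions of the two systems differ by $O(\eta)$. Take $\emptyset\ne B\notin\mathcal P(V)$ and follow the deletions of Lemma 1. At each step, $Q[R]=\kappa Q[R\setminus w]$ with $E_w\kappa=1$ and $w\notin B$. Therefore

$$\pi_BQ[R]-\pi_BQ[R\setminus w]=\pi_B\big[(\kappa-1)(Q[R\setminus w]-1)\big].$$

At the final set, $\pi_BQ[R]=\pi_B(Q[R]-1-\log Q[R])$. Each right-hand side differs between the two systems by $O(\varepsilon\eta)$. The remaining components agree, including $\pi_\emptyset Q[V]=1$. Thus $\eta=O(\varepsilon\eta)$, which forces $\eta=0$ for small $\varepsilon$.

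(3) The space $\Lambda(C)$ is spanned by products $\prod_{v\in C}e_v(x_v,x_{\mathrm{pa}(v)})$ with $E_ve_v=0$. To see this, take a product $\prod_{u\in U(C)}f_u(x_u)$ whose head factors are centered. For $u\in C\setminus H(C)$, write $f_u=c_u\cdot(f_u/c_u)$ with $c_u$ centered and nowhere zero. Give $c_u$ to $u$, and give $f_u/c_u$ to a child of $u$ in $C$. For $u\notin C$, give $f_u$ to a child in $C$.

For each $C$, choose a basis of such products, indexed by $j$, and a bidirected spanning tree. For each $(C,j)$ and each tree edge, let a confounder of that edge carry an independent uniform sign. Let $s_{Cjv}$ be the product of these signs at $v$, and put

$$k_v=1+\sum_{C\ni v}\sum_jt_{Cjv}\,s_{Cjv}\,e_{Cjv}.$$

A term of $\prod_{v\in C}(k_v-1)$ survives averaging only if it partitions $C$ into whole trees. Thus $g_C$ has basis coefficients $\prod_vt_{Cjv}$, plus a polynomial in the corresponding products for smaller sets. This triangular system can be solved for every $g$. Small $g$ admit small solutions, for which $k_v>0$. ∎

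### A.3. Faithfulness Is Generic

A *test function* is $\tau=t\,\mathbf 1\{x_A=a\}$ with $t$ rational, possibly zero. Call a latent model on $\mathbb N^V$ *faithful* if its base law has full support and, for every reachable $R$:

- **(F1)** if $B\in\mathcal P(R)$, then $Q[R]$ is not $B$-balanceable;
- **(F2)** if $B\neq\emptyset$ is a maximal gap of $R$, and $\rho(x_{B\cup m})$ is a $B$-free function plus a test function, then $E_m(\omega e^\rho)\equiv1$ implies $\rho=0$.

Here $m$ and $\omega$ are as in Lemma 1.

**Lemma 3.** *The faithful parameters form a residual set.*

*Proof.* Fix $R$, $B$ and, for (F2), a test function. Put $k=|B|$.

*Finite alphabets.* Give each variable outside $B$ a fixed finite alphabet of size at least two, and each variable in $B$ an alphabet of size $N$. Fix a positive base law. Consider the open set of $g$ for which $Q_g[S]>0$ for all $S\subseteq V$. We show that, for large $N$, the $g$ violating the condition form a null set. This set is semialgebraic, because $B$-freeness consists of binomial equations in the values of $e^\rho$.

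Given a reference value $r$ of $x_B$, say that $y$ *avoids* $r$ if $y_b\ne r_b$ for all $b\in B$. A $B$-free function is determined by its values at the points where $x_B$ does not avoid $r$. For $y$ avoiding $r$, let

$$e_y(x_B)=\prod_{b\in B}\Big(\mathbf 1\{x_b=y_b\}-\frac{\mu_b(y_b)}{\mu_b(r_b)}\mathbf 1\{x_b=r_b\}\Big).$$

This function is centered in each variable. Among the points avoiding $r$, it is the indicator of $y$.

*Condition (F1).* Choose a connected $C\subseteq R$ with $H(C)\subseteq B\subseteq U(C)$, and add $\sum_y\xi_ye_y$ to $g_C$. At each $y$ avoiding $r$, this changes $Q_g[R](y,\cdot)$ by $\xi_yQ_g[S](y,\cdot)$. Here $S$ consists of the vertices of $R\setminus C$ with no bidirected edge to $C$.

Since $Q_g[S]>0$, a fixed balancing function $\rho$ determines all $(N-1)^k$ numbers $\xi_y$. But $e^\rho$ ranges over a set of dimension $O(N^{k-1})$. For large $N$, the violations are therefore null in each such affine slice, and Fubini's theorem applies.

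*Condition (F2).* Let $M$ be the number of values of $x_m$, and take $N>k(M+1)$. It suffices to treat the solutions with a fixed nonempty set $Y=\{y:\rho(y,\cdot)\not\equiv0\}$.

By averaging over $r$, choose $r$ so that the set $Y_0$ of points of $Y$ not avoiding $r$ has size at most $k|Y|/N$. Two admissible functions $\rho$ differ by a $B$-free function, so $\rho$ is determined by its values over $Y_0$. The dimension of the admissible set is thus at most

$$M|Y_0|<|Y\setminus Y_0|.\tag{3}$$

For each $y\in Y\setminus Y_0$ and each connected $C\subseteq R$ with $B\subseteq U(C)$, add $e_y\lambda_{C,y}$ to $g_C$. Here $\lambda_{C,y}$ is any function of $x_{U(C)\setminus B}$ centered in each variable of $H(C)\setminus B$. Write $\xi_y=(\lambda_{C,y})_C$. The function $J=Q_g[R_B\setminus m]$ does not change, and $Q_g[R_B](y,\cdot)$ depends only on the block $\xi_y$.

We claim that for almost every starting $g$, the functions $Q_g[R_B](y,\cdot)$ obtained by varying $\xi_y$ span all functions of $x_m$. Spanning is witnessed by a minor that is polynomial in $g$, so it suffices to check $g=0$.

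Let $I\subseteq m$, and recall that $m\subseteq R_B$. For each district $D$ of $R_B$ that meets $I$, maximality gives $B\cup(I\cap D)\in\mathcal P(R)$, witnessed by some $C_D$. Since $B\notin\mathcal P(R)$, the head of $C_D$ meets $I\cap D$, so $C_D\subseteq D$. For any centered functions $c_v(x_v)$, we can therefore obtain

$$\prod_D\Big(1+t_D\prod_{v\in I\cap D}c_v\Big).$$

The span contains $\prod_{v\in I}c_v$. These products, as $I$ varies, span all functions of $x_m$, proving the claim.

For such a starting $g$ and a fixed $\rho$, each $y\in Y\setminus Y_0$ imposes the nontrivial polynomial equation

$$E_m\big[Q_g[R_B](e^\rho-1)/J\big](y)=0$$

on its own block $\xi_y$. The solutions have codimension at least $|Y\setminus Y_0|$ in the slice. By (3), their union over $\rho$ has positive codimension. Fubini's theorem applies again.

*Countable alphabets.* For an integer $c$, consider the parameters admitting a function $\rho$ of the stated form, with $\|\rho\|\le c$, that solves the equation at every $x_B$ of positive base mass. For (F2), also fix a point $x^*$ and require $\mu(x^*)\ge1/c$ and $|\rho(x^*)|\ge1/c$. This set is closed. Indeed, along a convergent sequence of parameters, the functions $Q[R]$ converge uniformly, the base laws converge in $\ell^1$, and a subsequence of the functions $\rho$ converges pointwise.

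The set also has empty interior. Approximate any parameter by one whose base law and latent laws have finite supports. Choose the observed supports to contain $x^*$, first outside $B$ and then in $B$ with $N$ large. Choose the latent supports large enough for Lemma 2(3). The violating $g$ form a semialgebraic null set, so they lie in the zero set of a nonzero polynomial. By Lemma 2(3), its pullback to the mechanisms and latent laws is nonzero. An arbitrarily small change of finitely many entries therefore avoids it.

There are countably many of these closed sets, and full support is a residual property. ∎

### A.4. Rigidity

**Lemma 4.** *Let $Q$ be faithful for $G$, and let $Q'$ be any system for $G$ with the same base law. Put $\psi_R=Q'[R]/Q[R]$. If $\log\psi_V$ is an element of $L_\Sigma$ plus a test function, then $\psi_V=\psi_F$ for some absorbable set $F$.*

*Proof.* Call $w$ *neutral* in a reachable set $R$ if it lies in the head of its district $D$ and $\psi_D$ does not depend on $x_w$. Integrating over $x_w$ then gives $\psi_{D\setminus w}=\psi_D$.

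*Step 1: gaps produce neutral vertices.* Let $B\ne\emptyset$ be a maximal gap of $R$, and suppose $\log\psi_R$ is $B$-free up to a test function. We show that some vertex outside $B$ is neutral.

Let $\omega,\omega'$ be the functions of Lemma 1 for the two systems, and put

$$\rho=\log(\omega'/\omega)=\log\psi_R-\log\psi_{R\setminus m}.$$

This function depends only on $x_{B\cup m}$. Fixing the other coordinates shows that it is a $B$-free function plus a test function. Since $E_m\omega'=1$, (F2) gives $\rho=0$, that is, $\psi_{R_B}=\psi_{R_B\setminus m}$.

The first deleted vertex $w$ has no child in $R_B$, so the right side does not depend on $x_w$. On the left, only the district of $w$ involves $x_w$. Hence $w$ is neutral.

*Step 2: neutral deletions commute.* Let $w\ne w'$ both be neutral. If their districts differ, deleting $w'$ does not affect $w$. If both lie in $D$, then $\psi_D$ is the product of $\psi_C$ over the districts $C$ of $D\setminus w'$. Since $w\in H(D)$, only the factor with $w\in C$ involves $x_w$. So $w$ remains neutral.

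All maximal sequences of neutral deletions from $V$ therefore end in the same set $F$, and $\psi_V=\psi_F$.

*Step 3: $F$ is absorbable.* Let $R$ arise from $V$ by neutral deletions, and let $D$ be a district of $R$. Continuing the deletions to $F$ gives $\psi_D=\psi_{D\cap F}$. Hence every vertex of $H(D)\setminus F$ is neutral. No vertex of $F$ is neutral in $R$, since the terminal set is unique. By induction, every reachable $R\supseteq F$ arises by neutral deletions.

If $D\not\subseteq F$, the first vertex later deleted from $D$ shows that $W=H(D)\setminus F$ is nonempty. Suppose a gap of $D$ contains $W$, and extend it to a maximal gap $B$ of $D$. The function $\log\psi_D$ omits the variables in $W$, so it is $B$-free. Step 1 gives a neutral vertex outside $B$. This contradicts $W\subseteq B$ and proves condition (ii).

Finally, a gap of $F$ outside $\Sigma$ extends to a maximal gap outside $\Sigma$. Since $\psi_F=\psi_V$, Step 1 would give a neutral vertex in $F$. This proves condition (i). ∎

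Below, $e^\tau p$ denotes the reweighted law after normalization.

**Lemma 5.** *Let $p\propto\mu Q[V]e^{h_0}$ come from a faithful parameter of $\mathcal S$. Let $\tau=t\,\mathbf 1\{x_A=a\}$ be a test function with $t\ne0$. Suppose $e^\tau p\in M_c(\mathcal S,\mu')$ for some $\mu'$. Then there is an absorbable $F$ with $A\in\Sigma\cup\mathcal K(F)$. If $A=\{v\}$ and $|t|>2c+2\|h_0\|$, then $v\in F$.*

*Proof.* By (C4), there is a system $Q'$ for $\mu$ with $\psi_V\propto e^{\tau+h_0-h}$, where $h\in L_\Sigma$ and $\|h\|\le c$. Lemma 4 gives $\psi_V=\psi_F$, so $\tau\in L_{\Sigma\cup\mathcal K(F)}$. For $A\ne\emptyset$, the function $\tau$ is not $A$-free. This proves the first claim.

If $A=\{v\}$ and $v\notin F$, the identity $E_F(Q[F]\psi_F)=1$ shows that $e^\tau E_F(Q[F]e^{h_0-h})$ is constant. The second factor lies between $e^{-c-\|h_0\|}$ and $e^{c+\|h_0\|}$. Hence $|t|\le2c+2\|h_0\|$. ∎

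## B. Proofs

### B.1. Proof of Theorem 1

Since $\emptyset$ is a gap, condition (ii) makes each $H(D)\setminus F$ nonempty. In particular, $F$ is reachable.

**Acyclicity.** Fix $u\notin F$. Delete vertices outside $F\cup\{u\}$ as long as possible, and let $D$ be the resulting district of $u$. Then $\hat u\subseteq D$ and $H(D)\setminus F=\{u\}$. In particular, $u\notin\mathrm{pa}(\hat u)$ and $u\notin U(D\setminus u)$. If $t\in U(D)$ comes after $u$, then (ii) gives $\{u,t\}\in\mathcal P(D)$, so $t\in D$ by (C1).

Suppose $G^F$ has a directed cycle, and let $u$ be its earliest vertex. The edge into $u$ runs against the order, so $u\notin F$. Its predecessor lies in $U(D)$ and comes after $u$, so it lies in $D\setminus u$. All $G^F$-parents of vertices of $D\setminus u$ lie in $U(D\setminus u)$. Following the cycle backwards, we therefore remain in $D\setminus u$ and never return to $u$. This is a contradiction.

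**Parameterizing sets.** For $C\subseteq V\setminus F$, put $\hat C=\bigcup_{v\in C}\hat v$. Then $C$ is connected in $G^F$ exactly when $\hat C$ is connected in $G$. Since $v\notin\mathrm{pa}(\hat v)$,

$$U_{G^F}(C)=U(\hat C),\qquad H_{G^F}(C)=H(\hat C)\setminus F.\tag{4}$$

For $R\supseteq F$, the $G^F$-districts of $R\setminus F$ are the sets $D\setminus F$, where $D\not\subseteq F$ is a $G$-district of $R$. By (4), the two graphs have the same reachable sets containing $F$. For these sets,

$$\mathcal P_{G^F}(R)=\mathcal P_G(R).\tag{5}$$

To prove (5), note first that connected subsets of $F$ contribute equally to both sides. If $C\not\subseteq F$ witnesses $B\in\mathcal P_G(R)$, then $C\setminus F$ witnesses $B\in\mathcal P_{G^F}(R)$ by (4).

Conversely, let $C\subseteq R\setminus F$ be connected in $G^F$, with $H(\hat C)\setminus F\subseteq B\subseteq U(\hat C)$. Delete from $R$ vertices outside $F\cup C$ as long as possible. The resulting district $D\supseteq\hat C$ satisfies $H(D)\setminus F\subseteq B\subseteq U(D)$. Condition (ii) gives $B\in\mathcal P_G(D)$.

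**Equivalence of $(G,\Sigma)$ and $(G^F,\Sigma)$.** Given a $G$-system, keep its functions on reachable subsets of $F$. To each district $D\setminus F$ above, assign $Q[D]/Q[D\cap F]$. The denominator omits every variable in $H(D)\setminus F$, so these functions define a $G^F$-system. It has the same $Q[V]$.

Conversely, take a $G^F$-system near $1$. By Lemma 2(2), some $G$-system near $1$ has the same $\mathcal P(V)$-components. View it as a $G^F$-system. By (5) and uniqueness in Lemma 2(2), the two have the same $Q[V]$. All bounds depend only on $|V|$.

**Absorbing the mechanisms.** In $G^F$, the set $F$ is a union of districts. A system is therefore an arbitrary pair of systems on $F$ and on $V\setminus F$. By (i),

$$\Gamma:=\Sigma\cup\mathcal K(F)=\Sigma\cup\mathcal P(F).$$

Since $\log Q[F]\in L_\Gamma$, it can be moved into the selection term of $(G^\circ,\Gamma)$.

For the converse, consider the map $(g,h)\mapsto\log Q_g[F]+h$ into $L_\Gamma$, where $h\in L_\Sigma$. Its derivative at zero is $\sum_{C\subseteq F}g_C+h$. This has a bounded right inverse: assign $\pi_Bf$ to $h$ when $B\in\Sigma$, and otherwise to a witness of $B\in\mathcal P(F)$. By the contraction principle, every small element of $L_\Gamma$ has a small preimage, uniformly in $\mu$. Apply this to the selection term of $(G^\circ,\Gamma)$ plus the log densities of its sources in $F$. This proves equivalence.

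Finally, (5) and $\Gamma=\Sigma\cup\mathcal P(F)$ show that $\mathcal P(V)\cup\Sigma$ is preserved. ∎

### B.2. Proofs of Theorem 2 and Corollary 1

By Theorem 1, it suffices to compare two equivalent reduced structures $\mathcal S$ and $\mathcal S'$. This also shows that the order of absorptions does not matter.

Choose $\delta',\delta>0$ such that, for all base laws, $M_{2\delta'}(\mathcal S',\cdot)\subseteq M_1(\mathcal S,\cdot)$ and $M_\delta(\mathcal S,\cdot)\subseteq M_{\delta'}(\mathcal S',\cdot)$. By Lemma 3 and Baire's theorem, there is a faithful $Q$ with $p=\mu Q[V]\in M_\delta(\mathcal S,\mu)$. Write $p\propto\mu Q'[V]e^{h'}$ for a representation in $M_{\delta'}(\mathcal S',\mu)$.

*Selection sets.* Let $A\in\Sigma'$, and take a test function on $A$ with $0<t<\delta'$. Then $e^\tau p\in M_{2\delta'}(\mathcal S',\mu)\subseteq M_1(\mathcal S,\mu)$. Since $\mathcal S$ is reduced, Lemma 5 gives $A\in\Sigma$.

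*Sources.* Let $v$ be a source of $G'$. Take $\tau=3\cdot\mathbf 1\{x_v=a\}$ and $\mu'\propto e^\tau\mu$. Rescaling $Q'[\{v\}]$ by a constant between $e^{-\delta'}$ and $e^{\delta'}$ gives a system for $\mu'$. Thus $e^\tau p\in M_{2\delta'}(\mathcal S',\mu')\subseteq M_1(\mathcal S,\mu')$. By Lemma 5, $v$ is a source of $G$.

By symmetry, the selection sets and the sources coincide.

*Parameterizing sets.* If $B\notin\mathcal P_{G'}(V)\cup\Sigma$, then $Q'[V]$ is $B$-balanceable by Lemma 1. So is $Q[V]$, because $h'$ is $B$-free. Condition (F1) gives $B\notin\mathcal P_G(V)$, and symmetry gives the third invariant.

The two consequences follow because absorption never removes a selection set or a source, and $(G^*,\Sigma^*)$ is itself equivalent to $\mathcal S$. ∎

For Corollary 1, we claim that $F^*$ is reachable in $G$ and that $\Sigma^*\subseteq\Sigma\cup\mathcal P_G(F^*)$. This is clear for reduced structures. Suppose it holds after absorbing $F$. The reachable sets containing $F$ are the same in $G^\circ$, $G^F$ and $G$. Moreover, $\mathcal P_{G^\circ}(F^*)\subseteq\mathcal P_G(F^*)$ by (5), and $\Gamma=\Sigma\cup\mathcal P_G(F)$. The claim follows by induction.

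By (C1), every member of $\Sigma^*\setminus\Sigma$ thus ends in $F^*$. Apply this to both structures and use Theorem 2. ∎

### B.3. Proof of Theorem 3

For structures $\mathcal S,\mathcal S'$ and an integer $c$, let $Z_c$ be the set of parameters $\theta'$ of $\mathcal S'$ whose selected law lies in $M_c(\mathcal S,\mu')$. Here $\mu'$ is the base law of $\theta'$.

This set is closed. Along a convergent sequence, take pointwise subsequential limits of the bounded systems and selection terms on the limiting support. Their defining identities pass to the limit because the base laws converge in $\ell^1$.

Call $\theta'$ generic if it is faithful and lies on the boundary of none of these sets, for any $\mathcal S$ and $c$. Boundaries of closed sets are nowhere dense, so the generic parameters are residual.

**Parts 1 and 2.** Let generic $\theta$ and $\theta'$ give the same law $p$. By (C4), $\theta'$ lies in some $Z_c$, and hence in its interior.

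For $A\in\Sigma'$, add a small nonzero test function on $A$ to $h'$. The parameter stays in $Z_c$, so Lemma 5 gives an absorbable $F$ with $A\in\Sigma\cup\mathcal K(F)\subseteq\Sigma^*$.

For a source $v$ of $G'$, fix a rational $t<-2c-2\|h\|$. Multiply $\mu'_v(a)$ by $e^t$ and renormalize. If $\mu'_v(a)$ is small enough, the parameter stays in $Z_c$. Since $v$ is a source, the new selected law is $e^\tau p$ with $\tau=t\,\mathbf 1\{x_v=a\}$. Lemma 5 gives $v\in F^*$. Part 2 follows by symmetry.

**Part 3.** Let $F$ be the common set of sources. Convert both systems to one base law, and put $\psi=Q'[V]/Q[V]$. Then $\log\psi\in L_\Sigma$. If $G=G'$, Lemma 4 shows that $\psi$ depends only on $x_F$, which proves (a).

For (b), suppose that $R$ is reachable in both graphs and $\psi=Q'[R]/Q[R]$. This holds for $R=V$. For $B\notin\Sigma$, the function $Q[R]$ is $B$-balanceable exactly when $Q'[R]$ is. When $|B|\ge2$, the change of base law does not affect this property. Lemma 1 and (F1), together with (C1) for singletons, give

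$$\mathcal P_G(R)\setminus\Sigma=\mathcal P_{G'}(R)\setminus\Sigma.$$

The family $\mathcal K(R)$ consists of the subsets of members of $\mathcal P(R)$. The two graphs therefore have the same maximal gaps $B\notin\Sigma$ of $R$, with the same sets $m=m(B)$.

For such a gap, $\log(\omega'/\omega)$ is $B$-free, so (F2) gives $\omega=\omega'$. Thus $\psi=Q'[R\setminus m]/Q[R\setminus m]$. The identity therefore persists along every sequence used to define exposure.

No source is removed along such a sequence, since its support contains no nonempty gap. Hence $\chi=Q'[R\setminus F]/Q[R\setminus F]$ is the same function for all these sets $R$.

Move the sources to the front of the common order. Suppose $\chi$ depends on a non-source, and let $v$ be the last one on which it depends. Choose one of the sets $R$ with $v\notin R$. Integrating out the variables of $R$ after $v$ gives $Q'[S]=\chi Q[S]$, where $S=(R\setminus F)_{<v}$. Neither $Q[S]$ nor $Q'[S]$ depends on $x_v$, a contradiction.

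So $\chi$ depends only on $x_F$, and integration over $V\setminus F$ gives $\chi=1$. This proves (b).

Finally, suppose there are no confounders. Continue any sequence until all gaps of $R$ lie in $\Sigma$. Then $R$ is a union of districts satisfying (i), so it is absorbable. In a reduced structure it contains only sources. ∎

### B.4. Proof of Theorem 4

**Necessity.** By Theorem 2, it suffices to reduce a structure with $\Sigma=\{\emptyset\}$. Adding all current sources to an absorbable set keeps it absorbable, so we use only absorbable sets that contain them. We show by induction that $\Sigma$ stays decomposable and involves only sources.

After absorbing $F$, the family is $\Gamma=\Sigma\cup\mathcal P(F)$. It is closed under subsets, and its singletons lie in $F$ by (C1). So it involves only $F$. In particular, $F$ contains all its parents.

Order $F$ with the vertices of $\Sigma$ first, in their decomposable order, followed by the others in topological order. If $v$ is a vertex of $\Sigma$, it is a source, so no new member ends in $v$. Otherwise the members ending in $v$ belong to $\mathcal P(F)$. By (C1), their greatest element is $U(D)$, where $D$ is the district of $v$ in $F_{\le v}$. Thus $\Gamma$ is decomposable.

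**Sufficiency.** Take a decomposable order of $F^*$, and let $A_v$ be the greatest member of $\Sigma^*$ ending in $v$. Starting from $G^*$, give each $v\in F^*$ the parents $A_v\setminus\{v\}$, and remove all selection. The resulting graph is acyclic. In it, $F^*$ is a union of districts whose only gap is $\emptyset$. Absorbing $F^*$ returns $(G^*,\Sigma^*)$, so Theorem 1 applies.

**Hardness.** Take a CNF formula with variables $z_1,\dots,z_n$ and nonempty clauses. Let $V$ consist of all literals and two further vertices $s,t$. Add the edges

$$s\leftrightarrow z_i\leftrightarrow\bar z_i\leftrightarrow t\qquad(1\le i\le n).$$

Select on $V\setminus\{s\}$, on $V\setminus\{t\}$, and on the complement of each clause.

Here $\mathcal P(V)$ is the family of connected sets. A set lies outside $\Sigma$ exactly when it contains $s$ and $t$ and meets every clause. Such a set is disconnected exactly when it contains no complementary pair of literals. Thus a gap outside $\Sigma$ exists exactly when the formula is satisfiable.

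If the formula is unsatisfiable, $V$ is absorbable and $\Sigma^*$ contains every set. Selection is then undetectable.

If it is satisfiable, preservation of $\mathcal P(V)\cup\Sigma$ gives $V\notin\Sigma^*$ and $V\in\mathcal P_{G^*}(V)$. So $G^*$ has a non-source. Its singleton belongs to $\Sigma\subseteq\Sigma^*$, and selection is detectable. ∎

**The greedy rule.** Without confounders, $\{v\}$ is absorbable exactly when $\mathrm{pa}(v)\in\Sigma$. Suppose all source singletons are in $\Sigma$, and let $v$ be the first non-source of an absorbable set $F$. Then $\mathrm{pa}(v)\in\Sigma\cup\mathcal P(F)$. If it lies in $\mathcal P(F)$, then (C1) shows that it is the singleton of a source. In both cases $\mathrm{pa}(v)\in\Sigma$, so the greedy rule stops only at a reduced structure.
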